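# Matrix Product States for Coulomb Bound States of Three or More Electrons Need Algebraically Growing Ranks in Every Orthonormal Orbital Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ranks needed to approximate bound states of the three-dimensional electronic Schrödinger equation by matrix product states when the orthonormal orbitals, their number and their order can all be optimized. For two electrons, rank three is known to suffice. We prove that for every exponentially decaying eigenfunction with at least three electrons and fixed spin projection, the best error decreases at most algebraically in the rank. If the eigenfunction vanishes only to first order at some collision of three electrons, the $H^1$-error at rank $r$ is at least $cr^{-5/4}$, and the singular values of the matricizations cannot decay uniformly faster than $j^{-2}$. We verify this condition for ground states of sufficiently highly charged atomic ions. For three-electron atoms satisfying it, the underlying singular value bound is attained up to a constant.

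## 1. Introduction

Low-rank eigensolvers for second-quantized Hamiltonians are analyzed by comparing their ranks with those of best approximations. Bachmayr, Krämer and Pfeffer [2] obtain such a comparison for preconditioned inverse iteration on matrix product states (MPS). Its consequences depend on how fast the best approximation ranks grow with the accuracy. In the analysis of low-rank methods, this growth usually enters as an assumption, such as exponential or algebraic decay of singular values [1].

In second quantization, the ranks also depend on the orbitals, which can be optimized along with the tensor [8, 16]. The effect can be drastic. Friesecke and Graswald [7] showed that every two-electron wave function, including its Coulomb cusp, is an MPS of rank at most three in suitable orbitals. One may thus hope that good orbitals give rapid convergence for more electrons as well. We show that from three electrons on, they do not.

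### 1.1. Bound states and orbital bases

We consider
$$
H=-\frac12\Delta-\sum_{i=1}^N\sum_{l=1}^M\frac{Z_l}{|x_i-R_l|}+\sum_{i<j}\frac1{|x_i-x_j|}
$$
on $\bigwedge^N\mathfrak h$, where $\mathfrak h=L^2(\mathbb R^3;\mathbb C^2)$. A *bound state* is a normalized eigenfunction $\Psi$ with a fixed number of spin-up electrons and with $e^{\varkappa|x|}\Psi\in L^2$ for some $\varkappa>0$. The decay holds for all eigenvalues below the essential spectrum of the given spin sector. The equal-spin setting of [2] is included.

An *ordered basis* is any orthonormal basis $\varphi=(\varphi_k)_{k\ge1}$ of $\mathfrak h$. The orbitals may be complex, may mix spins, and may depend on $\Psi$ and on the target accuracy. A finite set of orbitals is completed to a basis, which only adds matricizations of rank at most one.

### 1.2. Novelty and relation to previous work

Graswald and Friesecke [10] constructed states whose ranks are maximal for every ordering of a fixed basis. That result does not cover orbital rotations or approximations of Coulomb eigenfunctions. Mixed regularity gives algebraic upper bounds on the number of Slater determinants, and hence on ranks; see [20, 11].

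Sobolev [17, 18] proved the $j^{-8/3}$ law for the eigenvalues of the one-particle density matrix. When its coefficient is nonzero, this bounds the number of orbitals from below in every basis. It cannot bound ranks from below, since it also holds for two electrons. To our knowledge, no growing lower bound on the ranks of Coulomb eigenfunctions has been shown to survive orbital optimization.

Our proof reduces the question to approximate simultaneous block diagonalization of four operators. Obstructions of this kind go back to Voiculescu [19], and the averaging step resembles the isoperimetric argument of Coulhon and Saloff-Coste [3]. Expansions like the one in Lemma 5.1 were obtained in [13]. The new ingredients are the reduction itself, a semiclassical isoperimetric inequality for chains of projections (Theorem 4.1), and the nonvanishing of the three-electron momentum tail (Lemma 5.2).

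### 1.3. Outline

Section 2 collects notation and tools, and Section 3 states the main results. Section 4 proves the isoperimetric inequality. Section 5 analyzes collisions of three electrons. These results are combined in Section 6. Section 7 treats highly charged ions and the matching upper bound.

## 2. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $\sigma_j(A)$ for singular values.

### 2.1. Matricizations and effective ranks

For a compact operator $A$, let
$$
\mathsf n(A)=\sum_j\min\{1,\sigma_j(A)\}=\inf\{\operatorname{rank}A_1+\|A_2\|_1: A=A_1+A_2\}.
$$
The second expression shows that $\mathsf n$ is subadditive, and that multiplication by bounded operators increases it by at most a constant factor. Moreover, $\|A\|_1\le\max\{1,\|A\|\}\,\mathsf n(A)$.

Given an ordered basis, let $P_k$ be the projection onto its first $k$ orbitals. For $\Phi\in\bigwedge^N\mathfrak h$, let $M_k(\Phi)$ be the matricization of the occupation number tensor that separates these orbitals from the others. Its singular values are denoted by $\sigma_{k,j}(\Phi)$, and its rank is the $k$-th MPS rank. The *effective rank* at threshold $\tau>0$ is
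$$
r_\tau(\Phi,\varphi)=\sup_k\mathsf n\bigl(M_k(\Phi)/\tau\bigr).
$$
It never exceeds the largest MPS rank.

### 2.2. Pair operators

For $g=(g_3,\dots,g_N)\in\mathfrak h^{N-2}$, let $T_g(\Phi)$ be the operator on $\mathfrak h$ with kernel
$$
T_g(\Phi)(x_1,x_2)=\int\Phi(x_1,\dots,x_N)\,g_3(x_3)\cdots g_N(x_N)\,dx_3\cdots dx_N,
$$
where spin indices and spin sums are implicit. We write $\bar P$ for the complex conjugate of $P$.

**Lemma 2.1.** *With $C$ depending only on $N$ and on a bound for the norms of the $g_i$,*
$$
\sup_k\mathsf n\Bigl(\tau^{-1}\bigl(P_kT_g(\Phi)-T_g(\Phi)\bar P_k\bigr)\Bigr)\le C\,r_\tau(\Phi,\varphi).
$$

*Proof.* Up to normalization, the kernel of $T=T_g(\Phi)$ results from applying $N-2$ annihilation operators to $\Phi$. Across the $k$-th cut, each has the form
$$
a(f)=a(P_kf)\otimes I+\Sigma\otimes a((I-P_k)f),
$$
where $\Sigma$ is the parity operator of the first $k$ orbitals. Each therefore increases $\mathsf n(M_k/\tau)$ by at most a constant factor. The block of the resulting matricization with one particle on each side is a constant multiple of $P_kT(I-\bar P_k)$. By antisymmetry, $P_kT-T\bar P_k$ is the sum of this operator and its transpose. ∎

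### 2.3. Regularity of bound states

We use the following known facts.

**(R1)** Suppose that a group of electrons keeps a fixed positive distance from the nuclei and from the other electrons. In that region, all derivatives of $\Psi$ with respect to joint translation of the group lie in $H^2$. The same holds for mixed derivatives belonging to several such groups. Indeed, these derivatives annihilate the singular terms of the potential, so Hardy's inequality and interior elliptic estimates apply inductively; compare [4].

**(R2)** Near a configuration whose only collision is $x_1=x_2$, we have $\Psi=A+|x_1-x_2|B$ with $A,B$ real analytic [5]. The proof is local and applies to any number of nuclei. By the cusp condition [14], $B=\Psi/2$ on $x_1=x_2$.

**(R3)** $\Psi$ is Lipschitz, and $\Psi$ and $\nabla\Psi$ decay exponentially pointwise [14, 12]. For an atom with nucleus at $0$ and $|\beta|\ge1$, by [6] (see also [17]),
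$$
|\partial_{x_1}^\beta\Psi(x)|\le C_\beta\,d^{1-|\beta|}e^{-\varkappa_\beta|x|},\qquad d=\min\{1,|x_1|,|x_1-x_2|,\dots,|x_1-x_N|\}.
$$

**(R4)** A nonzero spin component of $\Psi$ does not vanish to infinite order, in the mean square sense, at any point [9].

The next estimate is due to Sobolev [17] for atoms. We include an argument that covers molecules.

**Lemma 2.2.** *The operator $\mathcal K$ with kernel $\Psi(x_1;x_2,\dots,x_N)$ satisfies $\sigma_j(\mathcal K)\le Cj^{-4/3}$.*

*Proof.* Locally, $|x|^{-1}$ belongs to the Besov space $B^{1/2}_{2,\infty}(\mathbb R^3)$. Decompose $\Psi$ by a smooth partition of unity on unit cubes. By (R3) and the eigenvalue equation, the pieces have exponentially decaying norms $b_l$ in $B^{5/2}_{2,\infty}$.

Truncating the Fourier series of a piece in $x_1$ after $j$ terms leaves an error of at most $Cb_lj^{-5/6}$. Its singular values are thus at most $Cb_lj^{-4/3}$. Subadditivity gives $\mathsf n(\mathcal K/\tau)\le C\sum_l(b_l/\tau)^{3/4}\le C\tau^{-3/4}$, which implies the claim. ∎

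### 2.4. Semiclassical operators

We write $\operatorname{Op}(b)=b^{w}(x,hD)$ for the Weyl quantization on $L^2(\mathbb R^3)$, and $\hat\chi=\operatorname{Op}(\chi)$ for cutoffs $\chi\in C_c^\infty(\mathbb R^6)$. On $\mathfrak h$, these operators act on one fixed spin component and annihilate the other.

We use the standard calculus [21, Ch. 4], including $\|\hat\chi\|_2^2=(2\pi h)^{-3}\|\chi\|_{L^2}^2$. Errors $O(h^\infty)$ that contain a factor $\hat\chi$ may be measured in the trace norm, as one sees by inserting a larger cutoff.

We also need the dispersive estimate. Let $b$ range over real symbols with uniformly bounded derivatives of each order. Assume that $\nabla_\xi^2b$ is uniformly negative definite on a ball containing $\operatorname{supp}\chi$. Then for some $t_0>0$,
$$
\bigl\|e^{-it\operatorname{Op}(b)/h}\hat\chi\bigr\|_{L^1\to L^\infty}\le C(th)^{-3/2},\qquad 0<t\le t_0. \tag{2.1}
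$$
This is stationary phase applied to the short-time parametrix; see [21, §§10.2–10.3].

## 3. Overview of the Approach and Main Results

### 3.1. The obstruction

Because of the cusp, the pair operators $T_g(\Psi)$ act locally as pseudodifferential operators. For $N=2$ there is only one, and it can be brought to normal form. For $N\ge3$ we can vary $g$, and quotients of the resulting symbols recover the position coordinates.

A cut of low rank must then nearly commute with the position operators and with a dispersive operator. There are about $h^{-3}$ modes of wavelength $h$ in a bounded region. We show that dividing them requires a boundary of about $h^{-2}$ modes, as it does for a spatial grid.

### 3.2. Main results on ranks and singular values

A *regular triple point* is a configuration with $x_1=x_2=x_3$ and no further collision of electrons with each other or with nuclei. Let $\nu$ be the supremum of all integers $n$ such that $\Psi$ vanishes to order at least $n$, in the mean square sense, at every regular triple point.

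**Theorem 3.1.** *Let $\Psi$ be a bound state with $N\ge3$. Then $1\le\nu<\infty$. Set*
$$
\alpha=4\ \text{ if }\nu=1,\qquad \alpha=8+\nu\ \text{ if }\nu\ge2 .
$$
*There are $c,h_0>0$, depending only on $H$ and $\Psi$, with the following property. If $0<h\le h_0$ and $\Phi\in\bigwedge^N\mathfrak h$ satisfies*
$$
\|\Psi-\Phi\|_{L^2}\le ch^{\alpha-1/2}\quad\text{or}\quad\|\Psi-\Phi\|_{H^1}\le ch^{\alpha-3/2},
$$
*then in every ordered basis $\varphi$,*
$$
r_{h^\alpha}(\Phi,\varphi)\ge ch^{-2}.
$$

The proof is given in Section 6.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the following hold.*

**(i)** *If $\Phi$ has MPS ranks at most $r\ge1$ in some ordered basis, then*
$$
\|\Psi-\Phi\|_{L^2}\ge c\,r^{-(2\alpha-1)/4},\qquad\|\Psi-\Phi\|_{H^1}\ge c\,r^{-(2\alpha-3)/4}.
$$

**(ii)** *Suppose that the eigenvalue $\lambda$ of $\Psi$ is the lowest in its spin sector, and is simple and isolated there. Then every normalized $\Phi$ in that sector with ranks at most $r$ satisfies*
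$$
\langle\Phi,H\Phi\rangle-\lambda\ge c\,r^{-(2\alpha-3)/2}.
$$

**(iii)** *Let $\Phi_n\to\Psi$ in $L^2$, each $\Phi_n$ being represented in its own ordered basis. Then $\sup_{n,k}\sigma_{k,j}(\Phi_n)$ is not $o(j^{-\alpha/2})$ as $j\to\infty$.*

*Proof.* For (i), take $h=\min\{h_0,\sqrt{c/(2r)}\}$. Then $r<ch^{-2}$, so both approximation hypotheses of Theorem 3.1 must fail.

For (ii), the energy error is at least $c\|\Phi-\langle\Psi,\Phi\rangle\Psi\|_{H^1}^2$. If $|\langle\Psi,\Phi\rangle|\ge\frac12$, apply (i) to $\Phi/\langle\Psi,\Phi\rangle$. Otherwise the error is bounded below by a constant.

If (iii) failed, we would have $r_\tau=o(\tau^{-2/\alpha})$ uniformly in $n$, contrary to the theorem. ∎

For $\nu=1$, the lower bounds are $r^{-7/4}$ in $L^2$, $r^{-5/4}$ in $H^1$ and $r^{-5/2}$ for the energy. The singular value exponent is $2$. The next theorem, proved in Section 7, shows that this case occurs and that the last exponent is the right one.

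**Theorem 3.3.** *Consider a single nucleus of charge $Z$.*

**(i)** *For each $N\ge3$ there is $Z_0$ such that for $Z\ge Z_0$, every ground state with fixed spin projection has $\nu=1$.*

**(ii)** *If $\Psi$ is a bound state with $N=3$ and $\nu=1$, then for all small $\tau$,*
$$
c\,\tau^{-1/2}\le\inf_\varphi r_\tau(\Psi,\varphi)\le C\,\tau^{-1/2}.
$$

**Remark 3.4.** In [2], the wave function is obtained from the computed tensor by applying a preconditioner that is a sum of $J$ Kronecker products. The error norm used there is equivalent to the $H^1$-norm of the wave function. Once the discretization error in $H^1$ is at most $\varepsilon$, Corollary 3.2 gives, for small $\varepsilon$ and for any orbitals,
$$
r_{\rm best}(\boldsymbol u_1,\varepsilon)\ge cJ^{-1}\varepsilon^{-4/(2\alpha-3)}.
$$
This concerns the three-dimensional problem with $N\ge3$, and not the one-dimensional test problems of [2].

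## 4. An Isoperimetric Inequality for Chains of Projections

Compact operators $S_0,\dots,S_3$ on $\mathfrak h$, depending on $h$, are called *admissible* if the following hold for a neighbourhood $\Omega\subset\mathbb R^6$ of a point $z_0=(x_0,\xi_0)$.

**(A1)** The norms $\|S_m\|$ grow at most polynomially in $1/h$. There are symbols $s_m^h$, supported in a fixed compact set and convergent in $C^\infty$ as $h\to0$, such that for all $\chi\in C_c^\infty(\Omega)$,
$$
(S_m-\operatorname{Op}(s^h_m))\hat\chi=O(h^\infty),\qquad\hat\chi(S_m-\operatorname{Op}(s^h_m))=O(h^\infty).
$$

**(A2)** At $z_0$, the function $a=\lim|s_0^h|^2$ is positive, $\nabla_\xi a\neq0$, and $\nabla_\xi^2a$ is negative definite on $(\nabla_\xi a)^\perp$. In $C^\infty(\Omega)$ we have $s_m^h/s_0^h=f_m(x)+O(h)$, where $(f_1,f_2,f_3)$ has injective differential at $x_0$.

**(A3)** For each $c>0$, the operator $S_0$ has $O(h^{-3})$ singular values larger than $c$.

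**Theorem 4.1.** *Let $S_0,\dots,S_3$ be admissible. There is no sequence $h\to0$ along which one can choose ordered bases with projections $P_k$, increasing orthogonal projections $P_k'$, and operators $E_m$ such that, for $m=0,\dots,3$ and all $\chi\in C_c^\infty(\Omega)$,*
$$
\sup_k\mathsf n\bigl(P_k'(S_m-E_m)-(S_m-E_m)P_k\bigr)=o(h^{-2}), \tag{4.1}
$$
$$
\|E_m\|_2=o(h^{-3/2}),\qquad\|E_m\hat\chi\|_2+\|\hat\chi E_m\|_2=o(h^{-1/2}). \tag{4.2}
$$

*Proof.* Assume that such a sequence exists. We construct an operator $G\ge0$ that is concentrated on few dimensions and also spread over many.

Choose $\lambda$ so large that $a-\lambda(a-a(z_0))^2$ has negative definite $\xi$-Hessian at $z_0$. Shrink $\Omega$ to a ball on which this holds uniformly, on which $a\ge2c_0>0$, and on which $(f_1,f_2,f_3)$ has a smooth left inverse. Fix real $\chi,\chi_1\in C_c^\infty(\Omega)$ with $\chi\ne0$ and $\chi_1=1$ near $\operatorname{supp}\chi$.

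Let $L$ be a large integer and $w=h^{-3}/L$. Constants below are independent of $L$, and all estimates hold for $h$ sufficiently small depending on $L$.

*Step 1: selecting a segment of the basis.* Let $\Pi$ be the spectral projection of $S_0^*S_0$ for $(c_0,\infty)$. Its rank is $O(h^{-3})$ by (A3). With $B=(I+S_0^*S_0)^{-1}$, we have for all $Y$ and $n$
$$
\|(I-\Pi)Y\|_2\le(1+c_0)^n\|B^nY\|_2. \tag{4.3}
$$
For $\chi'\in C_c^\infty(\Omega)$, (A1) gives
$$
\bigl\|(I+S_0^*S_0)\operatorname{Op}(\chi'/(1+a))-\hat\chi'\bigr\|_2=o(h^{-3/2}).
$$
Applying $B$ and iterating, we obtain
$$
\limsup_{h\to0}h^{3/2}\|B^n\hat\chi'\|_2\le C(1+2c_0)^{-n}. \tag{4.4}
$$
Since $n$ is arbitrary, $\|(I-\Pi)\hat\chi'\|_2=o(h^{-3/2})$.

The numbers $\operatorname{tr}P_k\Pi$ increase to $\operatorname{rank}\Pi$ in steps of at most one. Set $P_0=P_0'=0$ and $P_\infty=P'_\infty=I$. We can split $I$ into $L$ projections of the form $P=P_l-P_k$, each with $\operatorname{tr}P\Pi\le Cw$. One of them has $\operatorname{tr}\hat\chi P\hat\chi\ge\|\hat\chi\|_2^2/L$. Fix this $P$, and set
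$$
P'=P_l'-P_k',\qquad\delta(S)=P'S-SP,\qquad G=\hat\chi P\hat\chi .
$$
Then
$$
c_1w\le\operatorname{tr}G=\|P\hat\chi\|_2^2\le Cw,\qquad\|P\hat\chi_1\|_2^2\le Cw. \tag{4.5}
$$

*Step 2: $G$ is close to an operator of rank $Cw$.* Let
$$
\mathcal S=\begin{pmatrix}0&S_0^*\\S_0&0\end{pmatrix},\qquad\mathcal P=\begin{pmatrix}P&0\\0&P'\end{pmatrix},\qquad\mathcal R=(\mathcal S-i)^{-1}.
$$
The commutator $[\mathcal P,\mathcal R]=-\mathcal R[\mathcal P,\mathcal S]\mathcal R$ has norm at most two. By (4.1) and (4.2), it equals $Y_1+Y_2$ with $\mathsf n(Y_1)=o(h^{-2})$ and $\|Y_2\|_2^2=o(h^{-3})$. Its singular value of index $2j-1$ is at most $\min\{2,\sigma_j(Y_1)\}+\sigma_j(Y_2)$, so its Hilbert–Schmidt norm is $o(h^{-3/2})$.

Since $B$ is a diagonal block of $\operatorname{Im}\mathcal R$, we get $\|[P,B]\|_2=o(h^{-3/2})$. Together with (4.3) and (4.4), this yields
$$
\|(I-\Pi)P\hat\chi\|_2=o(h^{-3/2}).
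$$
Let $Q$ be the spectral projection of $P\Pi P$ for $[\frac12,1]$. Then $\operatorname{rank}Q\le2\operatorname{tr}P\Pi\le Cw$ and $0\le P-Q\le2P(I-\Pi)P$. Therefore
$$
\|G-\hat\chi Q\hat\chi\|_1=o(h^{-3}). \tag{4.6}
$$

*Step 3: commutators of $G$.* By (A1), $\hat\chi_1\delta(S_m)\hat\chi_1$ has bounded norm. Its trace norm is thus at most
$$
C\,\mathsf n(\delta(S_m-E_m))+C\|\hat\chi_1\|_2\bigl(\|E_m\hat\chi_1\|_2+\|\hat\chi_1E_m\|_2\bigr)=o(h^{-2}).
$$
For $A_m=S_0^*S_m$ we have $[P,A_m]=S_0^*\delta(S_m)-\delta(S_0)^*S_m$. The operators $\hat\chi$ and $S_m\hat\chi$ are bounded, and left multiplication by $\hat\chi_1$ changes them by $O(h^\infty)$. Hence
$$
\|\hat\chi[P,A_m]\hat\chi\|_1=o(h^{-2}).
$$
Let $a_m=\overline{s_0^h}\,s_m^h$. By the calculus, there are uniformly bounded $Y,Y'$ such that, up to $O(h^\infty)$,
$$
A_m\hat\chi=\hat\chi\operatorname{Op}(a_m)+h\hat\chi_1Y,\qquad\hat\chi A_m=\operatorname{Op}(a_m)\hat\chi+hY'\hat\chi_1 .
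$$
Since $\|\hat\chi P\hat\chi_1\|_1\le Cw$ by (4.5), it follows that
$$
\|[G,\operatorname{Op}(a_m)]\|_1\le Chw. \tag{4.7}
$$

Taking adjoints gives (4.7) for the real and imaginary parts of the $a_m$, which we collect in a vector $\mathbf a$. Duhamel's formula shows, for $\theta\in\mathbb R^8$,
$$
\|[G,e^{i\theta\cdot\operatorname{Op}(\mathbf a)}]\|_1\le C|\theta|hw,\qquad\|e^{i\theta\cdot\operatorname{Op}(\mathbf a)}-\operatorname{Op}(e^{i\theta\cdot\mathbf a})\|\le Ch(1+|\theta|)^C.
$$
By Fourier inversion, (4.7) extends to $F(\mathbf a)$ for every fixed $F\in C_c^\infty(\mathbb R^8)$.

By (A2), each position coordinate $x^{(i)}$ equals such a function up to $O(h)$ on $\Omega$. There is also a real function $b=F(\mathbf a)$ equal to $a_0-\lambda(a_0-a(z_0))^2$ on $\Omega$. Since $G=\hat\chi_1G+O(h^\infty)$, only the symbols on $\Omega$ matter, and we conclude that
$$
\|[G,x^{(i)}]\|_1\le Chw\quad(i=1,2,3),\qquad\|[G,\operatorname{Op}(b)]\|_1\le Chw. \tag{4.8}
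$$

*Step 4: $G$ is close to an operator of small norm.* Let $0<t\le t_0$. Let $\mathcal D(Y)$ be the average of $e^{i\eta\cdot x/h}Ye^{-i\eta\cdot x/h}$ over centred Gaussian $\eta\in\mathbb R^3$ with covariance $t^2I$. This map does not increase trace norms, and it multiplies kernels by $\exp(-t^2|x-y|^2/(2h^2))$. Set
$$
U_t=e^{-it\operatorname{Op}(b)/h}\hat\chi_1,\qquad G'=\mathcal D\bigl(U_t\mathcal D(G)U_t^*\bigr).
$$
By (4.8), both $\|G-\mathcal D(G)\|_1$ and $\|G-U_tGU_t^*\|_1$ are at most $Ctw+O(h^\infty)$. The same bound follows for $\|G-G'\|_1$.

Positivity gives $|G(x,y)|\le\frac12(G(x,x)+G(y,y))$. The kernel of $\mathcal D(G)$ therefore has $L^1$-norm at most $C(h/t)^3w$. By (2.1), the kernel of $U_t\mathcal D(G)U_t^*$ is bounded by $Ct^{-6}w$. Schur's test now gives
$$
\|G'\|\le C(h/t)^3t^{-6}w=Ct^{-9}/L.
$$

*Step 5: conclusion.* Let $Q_1$ project onto the range of $\hat\chi Q\hat\chi$, so that $\operatorname{rank}Q_1\le Cw$. By (4.5), (4.6) and Step 4,
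$$
c_1w\le\operatorname{tr}G\le\operatorname{tr}Q_1G'+\|G-G'\|_1+o(h^{-3})\le Cw\bigl(t^{-9}/L+t\bigr)+o(h^{-3}).
$$
Choosing first $t$ small, then $L$ large, and finally $h$ small gives a contradiction. ∎

## 5. Collisions of Three Electrons

Near a regular triple point we use orthogonal coordinates $(X,y)$, with $X$ along $\{x_1=x_2=x_3\}$ and $y\in\mathbb R^6$ normal to it. The distances $r_{ij}=|x_i-x_j|$, $1\le i<j\le3$, depend only on $y$. Each spin component $\psi$ of $\Psi$ solves
$$
\Delta_y\psi=2V\psi+(W-\Delta_X)\psi,\qquad V=r_{12}^{-1}+r_{13}^{-1}+r_{23}^{-1}, \tag{5.1}
$$
with smooth $W$. By (R1), $\psi$ is smooth in $X$ with values in $H^2$ near $y=0$.

### 5.1. Local expansion

Let $\mathcal A=\{1<|y|<4\}$. We write $u\in\mathcal O^m$ if all $X$-derivatives of $s^{-m}u(X,s\,\cdot)$ are bounded in $H^2(\mathcal A)$ as $s\to0$, locally uniformly in $X$. If this holds with $L^2(\mathcal A)$ instead, we say that $u$ has *size* $m$.

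The three subspaces $\{r_{ij}=0\}$ of $\mathbb R^6$ intersect pairwise only at $0$. Cover $\mathbb R^6\setminus\{0\}$ by three open cones $C_{ij}$, each separated by a positive angle from the other two subspaces. A bound is *tangentially stable* if, on every such $C_{ij}$, it also holds for all derivatives of the rescaled function along $\{r_{ij}=0\}$.

**Lemma 5.1.** *If $\psi\ne0$, there is an integer $n\ge1$ such that locally*
$$
\psi=p+q+p'+\varrho,\qquad q=\sum_{i<j}r_{ij}q_{ij},\qquad\varrho\in\mathcal O^{n+3/2}.
$$
*Here $p\not\equiv0$, $q_{ij}$ and $p'$ are homogeneous polynomials in $y$ of degrees $n$, $n$ and $n+1$, with coefficients smooth in $X$. They satisfy $\Delta_y(r_{ij}q_{ij})=2p/r_{ij}$. The bound on $\varrho$ is tangentially stable.*

*Proof.* We use a classical fact, obtained by expansion in spherical harmonics; compare [15]. Let $m>-1$ be a half-integer. If $u\in H^2$ near $0\in\mathbb R^6$ and $\Delta u$ has size $m-2$, then $u$ is a harmonic polynomial of degree less than $m$ plus an element of $\mathcal O^m$. The decomposition is linear and bounded, so it commutes with $\partial_X$.

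Initially, $\psi\in\mathcal O^{-3/2}$. If $\psi\in\mathcal O^m$, Hardy's inequality shows that the right side of (5.1) has size $m-1$. Hence $\psi$ is a homogeneous harmonic polynomial of degree $m+\frac12$, possibly zero, plus an element of $\mathcal O^{m+1}$. By (R4), these polynomials cannot all vanish. The first nonzero one is $p$. Its degree $n$ is positive, since two of the three electrons have the same spin.

To find $q_{ij}$, choose orthogonal coordinates $y=(u,v)$ with $u$ proportional to $x_i-x_j$. The map $f\mapsto|u|\Delta_y(|u|f)$ preserves homogeneous polynomials of degree $n$ and is triangular with respect to the degree in $u$. For harmonic $Y_\ell$ of degree $\ell$, its diagonal part multiplies $|u|^{2l}Y_\ell(u)$ by $(2l+1)(2l+2\ell+2)$. The map is thus invertible.

Now $\Delta_y(\psi-p-q)=2V(\psi-p)+(W-\Delta_X)\psi$ has size $n-\frac12$. This gives $p'$ and $\varrho$.

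Finally, differentiate the rescaled equation for $\varrho$ along $\{r_{ij}=0\}$. These derivatives commute with $r_{ij}^{-1}$, and the other two terms of $V$ are smooth on $C_{ij}$. By Hardy's inequality, the $L^2$-norm of the right side after $l$ differentiations is controlled by the $H^2$-bounds for at most $l-1$ differentiations. Interior estimates and induction give tangential stability. ∎

The lemma shows that $1\le\nu<\infty$. It also provides a spin component $\psi$ and a regular triple point $X^0=(x_0,x_0,x_0,x_4^0,\dots,x_N^0)$ with $n=\nu$ and $p(X^0,\cdot)\ne0$. We fix these until the end of Section 6.

### 5.2. The momentum tail

The variables dual to $y$ are the triples $\mathbf k=(k_1,k_2,k_3)$ of vectors in $\mathbb R^3$ with sum zero. Let $\Gamma_c$ be the set on which all $|k_i|\ge c$, and let $\Gamma=\bigcup_{c>0}\Gamma_c$. With the Fourier transform taken in $y$, define on $\Gamma$
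$$
\omega(X,\mathbf k)=-2|\mathbf k|^{-2}\,\widehat{Vq}(X,\mathbf k).
$$

**Lemma 5.2.** *The function $\omega(X,\cdot)$ is rational and depends linearly on $p(X,\cdot)$. It vanishes identically only if $p(X,\cdot)=0$.*

*Proof.* Put $Q_{ij}=r_{ij}^2q_{ij}$. Up to a polynomial,
$$
Vq=\frac{Q_{13}+Q_{23}}{r_{13}r_{23}}+\frac{Q_{12}+Q_{23}}{r_{12}r_{23}}+\frac{Q_{12}+Q_{13}}{r_{12}r_{13}}.
$$
Let $\mathcal L$ be the span of all derivatives of $|k|^{-2}$ on $\mathbb R^3\setminus\{0\}$. The Fourier transform maps functions of the form $f(u)/|u|$, with $f$ a polynomial, into $\mathcal L$. This map is injective, since no such nonzero function is a polynomial.

Using the two differences in each denominator as coordinates, we find on $\Gamma$
$$
\widehat{Vq}=G_{12}(k_1,k_2)+G_{13}(k_1,k_3)+G_{23}(k_2,k_3),\qquad G_{ij}\in\mathcal L\otimes\mathcal L .
$$
Suppose that this rational function vanishes. Choose complex vectors $k_1^0,k_2^0$ with $k_i^0\cdot k_i^0=0$ and $k_1^0\cdot k_2^0\ne0$. Near them, use $t_i=k_i\cdot k_i$ as one of the local coordinates of $k_i$. Since $k_3\cdot k_3\ne0$ there, the Laurent expansions of $G_{13}$ and $G_{23}$ have no terms in which both $t_1$ and $t_2$ have negative exponents. The same must then hold for $G_{12}$.

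A nonzero element of $\mathcal L$ is not a polynomial, so it has a pole along the irreducible cone $k\cdot k=0$. Taking the principal part is therefore injective on $\mathcal L$, and taking it in both variables is injective on $\mathcal L\otimes\mathcal L$. Hence $G_{12}=0$, that is, $Q_{13}+Q_{23}=0$.

By symmetry, the other two numerators vanish too. Thus all $Q_{ij}$ are zero, and so is $p$. ∎

**Lemma 5.3.** *For $\zeta\in C_c^\infty(\mathbb R^{3N})$ supported near $X^0$, let*
$$
u_h(x_1,\mathbf k)=h^{-8-\nu}\int\zeta\psi\;e^{-i(k_1\cdot x_1+k_2\cdot x_2+k_3\cdot x_3)/h}\,dx_2\cdots dx_N .
$$
*On each $\mathbb R^3\times\Gamma_c$, every derivative of $u_h$ is bounded by $C(1+|\mathbf k|)^{-2}$, uniformly in $h$. Moreover, $u_h$ converges locally in $C^\infty$ to a fixed nonzero multiple of $\int(\zeta\omega)|_{x_2=x_3=x_1}\,dx_4\cdots dx_N$.*

*Proof.* Let $F$ be compactly supported and of tangentially stable size $m\ge0$. Split it smoothly into pieces on dyadic shells $|y|\sim s$ and cones $C_{ij}$. Along $\{r_{ij}=0\}$, the phase has a gradient of size comparable to $|k_l|/h$, where $l$ is the third index. Integration by parts bounds the contribution of one piece to $\partial_{\mathbf k}^\beta[\hat F(X,\mathbf k/h)]$ on $\Gamma_c$ by
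$$
C_Js^{m+6}(s/h)^{|\beta|}(1+s/h)^{-J}\qquad\text{for every }J.
$$
The sum over all pieces is $O(h^{m+6})$, also after differentiation in $X$.

Let $\zeta_0$ be a product of cutoffs in $X$ and $y$ that equals one near $X^0$ and on $\operatorname{supp}\zeta$. By Lemma 5.1,
$$
\Delta_y\psi=\bigl[2V(p+p')+(W-\Delta_X)p\bigr]+2Vq+\bigl[2V\varrho+(W-\Delta_X)(\psi-p)\bigr].
$$
We estimate the contributions to the Fourier transform of $\Delta_y(\zeta_0\psi)$ at $\mathbf k/h$.

Each summand in the first bracket is smooth along one collision subspace, including at $y=0$, so it contributes $O(h^\infty)$. So does $[\Delta_y,\zeta_0]\psi$, which is supported away from $y=0$. The last bracket has tangentially stable size $\nu+\frac12$ and contributes $O(h^{\nu+13/2})$. The middle term is homogeneous of degree $\nu$. After division by $h^{\nu+6}$, its contribution is bounded with all derivatives and converges to $2\widehat{Vq}$.

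Dividing by the symbol of $\Delta_y$, we see that $v_h=h^{-8-\nu}\widehat{\zeta_0\psi}(X,\mathbf k/h)$ obeys the asserted bounds and converges to $\zeta_0(X,0)\omega$.

To pass to $u_h$, we multiply by $\zeta$ and replace the centre of mass of the three electrons by $x_1$ as a coordinate. Expand $\zeta$ in a Fourier integral, and $\zeta_0\psi$ in a Fourier integral in $X$. Both operations then become superpositions of shifts $\mathbf k\mapsto\mathbf k+h\mathbf l$, with weights decaying rapidly in $\mathbf l$. Since $\Delta_y(\zeta_0\psi)$ is integrable, each derivative of $v_h$ is globally bounded by $Ch^{-C}(1+|\mathbf k|)^{-2}$. Shifts that leave $\Gamma_{c/2}$ are therefore negligible, and dominated convergence finishes the proof. ∎

## 6. Proof of the Lower Bounds

We construct admissible operators of the form
$$
S_m=h^{-\alpha}UT_{g^m}(\Psi),\qquad m=0,\dots,3. \tag{6.1}
$$
Each $g_i^m$ carries the spin of electron $i$ in $\psi$ and has norm bounded independently of $h$.

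Since $\Psi$ has fixed spin projection, the only nonzero spin blocks of $T_{g^m}(\Psi)$ are the one defined by $\psi$ and, if electrons 1 and 2 have different spins, its negative transpose. The unitary $U$ is multiplication by $e^{i\eta\cdot x/h}$ for a fixed $\eta\in\mathbb R^3$, composed with a spin flip in the latter case. Thus $S_m$ preserves spin, and it suffices to examine the block defined by $\psi$. In both constructions, $\overline\Omega$ avoids $\xi=0$ and $\xi=\eta$.

### 6.1. Arbitrary order of vanishing

**Proposition 6.1.** *There are admissible operators (6.1) with $\alpha=8+\nu$.*

*Proof.* For $i\ge4$, let $g_i^m=g_i\ge0$ be narrow bump functions at $x_i^0$. Then $\int p\,g_4\cdots g_N\,dx_4\cdots dx_N$ is a nonzero polynomial at $x_0$. By Lemma 5.2, the corresponding average $\bar\omega(x_0,\cdot)$ of $\omega$ is a nonzero rational function. Choose $\eta\ne0$ such that $\xi\mapsto\bar\omega(x_0;\xi-\eta,-\xi,\eta)$ is not identically zero.

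Let $\theta$ be a narrow cutoff equal to one near $x_0$, and set
$$
g_3^0(x)=\theta(x)e^{-i\eta\cdot x/h},\qquad g_3^m(x)=x^{(m)}g_3^0(x)\quad(m=1,2,3).
$$
Choose further cutoffs near $x_0$ with $\theta_1=1$ near $\operatorname{supp}\theta$ and $\theta_2=1$ near $\operatorname{supp}\theta_1$. For $T=T_{g^m}(\Psi)$,
$$
T=\theta_2T\theta_2+\theta_1T(1-\theta_2)+(1-\theta_2)T\theta_1+O(h^\infty). \tag{6.2}
$$
Indeed, in the omitted part both $x_1$ and $x_2$ are separated from $x_3$, so (R1) allows repeated integration by parts in $x_3$.

In the second term of (6.2), apply (R1) to the group $\{1,3\}$. The kernel is $e^{-i\eta\cdot x_1/h}$ times a function that is compactly supported in $x_1$, with all $x_1$-derivatives bounded in $L^2$ uniformly in $h$. Its singular values thus decay faster than any power, uniformly in $h$.

After multiplication by $U$, this term is negligible in (A1). With $\hat\chi$ on the left, this holds because $\xi\ne0$. With $\hat\chi$ on the right, it holds because the spatial supports are disjoint. The third term is treated in the same way, using the group $\{2,3\}$ and $\xi\ne\eta$.

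For $m=0$, the contribution of the first term to $S_0$ has the exact left symbol
$$
u_h(x;\xi-\eta,-\xi,\eta),
$$
where $u_h$ is given by Lemma 5.3 with $\zeta=\theta_2\otimes\theta_2\otimes\theta\otimes g_4\otimes\dots\otimes g_N$. For all $\xi$, its $x$-derivatives of every order are $O(h^{-8-\nu})$. It therefore couples separated ranges of $\xi$ only at order $h^\infty$. Cutting it off near $\xi_0$ and passing to the Weyl symbol gives (A1).

For $m\ge1$, write $x_3^{(m)}=x_1^{(m)}+(x_3-x_1)^{(m)}$. The second summand acts on $u_h$ as $h$ times a derivative in $\mathbf k$. Hence (A1) holds again, and $s_m^h=x^{(m)}s_0^h+O(h)$.

We now choose $\xi_0$. The function $a(x_0,\cdot)$, a positive multiple of $|\bar\omega(x_0;\xi-\eta,-\xi,\eta)|^2$, is rational and nonzero, and it tends to zero at infinity. Take a regular value $\gamma>0$ smaller than some value attained in $|\xi|>2|\eta|$. Let $\xi_0$ have maximal modulus in $\{a(x_0,\cdot)\ge\gamma\}$.

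Then $\nabla_\xi a=-\mu\xi_0$ with $\mu>0$, and $\xi_0$ maximizes $a(x_0,\cdot)$ on the sphere $|\xi|=|\xi_0|$. Consequently $v^\top(\nabla^2_\xi a)v\le-\mu|v|^2$ for $v\perp\xi_0$. This proves (A2).

For (A3), the second and third terms of (6.2) contribute $o(h^{-3})$ singular values above any fixed threshold, by their rapid decay. Split the first term by a smooth frequency cutoff between $2|\eta|$ and $3|\eta|$. The low-frequency part is localized in a bounded region of phase space, so it has rank $O(h^{-3})$ up to $O(h^\infty)$. The high-frequency part has a symbol that is compactly supported in $x$ and bounded by $C|\xi|^{-2}$, by Lemma 5.3. Its squared Hilbert–Schmidt norm is $O(h^{-3})$. This proves (A3). ∎

### 6.2. First-order vanishing

For $\nu=1$ we can use functions $g^m$ that are independent of $h$. This exploits the stronger two-electron singularity.

**Proposition 6.2.** *If $\nu=1$, there are admissible operators (6.1) with $\alpha=4$ and $\eta=0$.*

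*Proof.* No nonzero linear function is antisymmetric in three particles. After relabelling, electrons 1 and 3 thus have equal spin, and electron 2 has the opposite spin. Then $p=\mathbf n(X)\cdot(x_1-x_3)$ with $\mathbf n_0=\mathbf n(X^0)\ne0$.

Direct calculation gives $q_{ij}=\frac12p^+_{ij}+\frac14p^-_{ij}$, where $p^\pm_{ij}$ are the even and odd parts of $p$ under exchange of $i$ and $j$. At $x_1=x_2=x$ and $x_3=x-v$, we obtain
$$
q=\bigl(\tfrac14+\tfrac38\bigr)|v|\,\mathbf n\cdot v=\tfrac58|v|\,\mathbf n\cdot v .
$$

Let $F(x;x_3,\dots,x_N)=\psi(x,x,x_3,\dots,x_N)$. We claim that $F(x_0;\cdot)$ and the three components of $\nabla_xF(x_0;\cdot)$ are linearly independent on the configurations without further collisions.

Suppose that $d_0F+d\cdot\nabla_xF=0$ there, and set $x_i=x_i^0$ for $i\ge4$. Tangential stability and Sobolev embedding give pointwise bounds for $\varrho$ and its derivatives along $x_1=x_2$. The relation therefore takes the form
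$$
0=(\text{smooth function of }v)+\tfrac58\,d\cdot\nabla_v\bigl(|v|\,\mathbf n_0\cdot v\bigr)+O(|v|^{3/2}).
$$
The middle term is even and homogeneous of degree one, so it must vanish:
$$
(d\cdot v)(\mathbf n_0\cdot v)+(d\cdot\mathbf n_0)|v|^2=0\qquad\text{for all }v.
$$
The first quadratic form has rank at most two. This forces $d\cdot\mathbf n_0=0$, and then $d=0$. Since $F=\mathbf n_0\cdot v+O(|v|^2)$, also $d_0=0$. The claim follows.

Choose four such configurations at which the matrix of values is invertible, and approximate the point evaluations by products $g^m$ of bump functions. The functions $F_m(x)=\int Fg_3^m\cdots g_N^m$ then have linearly independent first-order Taylor polynomials at $x_0$. Number them so that $F_0(x_0)\ne0$. The map $(F_m/F_0)_{m=1}^3$ has injective differential at $x_0$.

Suppose that one argument of the kernel of $T_{g^m}(\Psi)$ is near $x_0$. Away from the diagonal, the kernel is smooth in that argument, with $L^2$-bounds, by (R1). Near the diagonal, (R2) applies. Since the Fourier transform of $|u|$ is $-8\pi|\xi|^{-4}$ away from the origin, (A1) holds near $(x_0,\xi_0)$ for any $\xi_0\ne0$, with
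$$
s_m^h=-4\pi F_m(x)|\xi|^{-4}+O(h).
$$
This formula gives (A2). Finally, $T_{g^0}(\Psi)$ is the product of $\mathcal K$ and a bounded operator, so Lemma 2.2 gives (A3). ∎

### 6.3. From pair operators to ranks

*Proof of Theorem 3.1.* Suppose that no such $c,h_0$ exist. Then along a sequence $h\to0$ there are bases and functions $\Phi$ with $r_{h^\alpha}(\Phi,\varphi)=o(h^{-2})$, and with
$$
\|\Psi-\Phi\|_{L^2}=o(h^{\alpha-1/2})\quad\text{or}\quad\|\Psi-\Phi\|_{H^1}=o(h^{\alpha-3/2}).
$$
Take $S_m$ from Proposition 6.2 if $\nu=1$, and from Proposition 6.1 otherwise. Set $E_m=h^{-\alpha}UT_{g^m}(\Psi-\Phi)$. By Lemma 2.1, (4.1) holds with $\bar P_k$ and $UP_kU^*$ in the roles of $P_k$ and $P_k'$.

In the $L^2$ case, $\|E_m\|_2=o(h^{-1/2})$, which implies (4.2). In the $H^1$ case, with $\Lambda=(I-\Delta)^{1/2}$,
$$
\|E_m\Lambda\|_2+\|\Lambda U^*E_m\|_2=o(h^{-3/2}).
$$
Since $\overline\Omega$ avoids $\xi=0$ and $\xi=\eta$, both $\Lambda^{-1}\hat\chi$ and $\hat\chi U\Lambda^{-1}$ have norm $O(h)$. Again (4.2) follows. This contradicts Theorem 4.1. ∎

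## 7. Atomic Ions and Optimality

*Proof of Theorem 3.3(i).* After rescaling lengths by $Z$, the Hamiltonian is the hydrogenic one plus $Z^{-1}$ times the repulsion. Suppose that there are ground states with $\nu\ge2$ for a sequence $Z\to\infty$. The lowest hydrogenic $N$-electron eigenvalue is isolated and has finite multiplicity. A subsequence therefore converges in $L^2$ to a normalized hydrogenic ground state $\Psi_\infty$.

Near each regular triple point, the proof of Lemma 5.1 gives bounds in $\mathcal O^{3/2}$ that are uniform in $Z$. The limit $\Psi_\infty$ is smooth there, so it vanishes to second order.

Both spin orbitals with spatial part $\phi=\pi^{-1/2}e^{-|x|}$ are occupied in $\Psi_\infty$. Contracting with $N-3$ suitable orbitals orthogonal to them yields $\phi{\uparrow}\wedge\phi{\downarrow}\wedge f$, where $f\ne0$ is orthogonal to both. The component of this function with spins $(s,-s,s)$ is a nonzero multiple of
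$$
\phi(x_2)\bigl(\phi(x_1)f_s(x_3)-f_s(x_1)\phi(x_3)\bigr).
$$
Second-order vanishing on $x_1=x_2=x_3\neq0$ makes $f_s/\phi$ constant. Orthogonality then gives $f_s=0$ for both spins, a contradiction. ∎

*Proof of Theorem 3.3(ii).* The lower bound is Theorem 3.1 with $\Phi=\Psi$.

For the upper bound, consider the cut defined by any orthogonal projection $P$ on $\mathfrak h$, and let $Q=I-P$. The matricization splits by particle number into two blocks of rank at most one and two further blocks. Up to constants and transposition, these are $(P\otimes Q\otimes Q)\Psi$ and $(Q\otimes P\otimes P)\Psi$, viewed as operators between the first electron and the other two.

First let $P$ be multiplication by the indicator of a half-space. By symmetry, it suffices to treat the first of these blocks. We expand its dependence on $x_1$ in piecewise polynomials of degree seven on dyadic cubes aligned with the boundary. Telescoping the orthogonal projections writes the block as a sum of operators of bounded rank, one for each cube $I$ of side $s\le1$. For $s<1$, their norms $\beta_I$ are bounded by the local polynomial approximation errors.

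By (R3), the pointwise error on $I$ is at most $Cs^8(s+d_I)^{-7}e^{-\varkappa|x|}$, where $d_I$ is the minimum over $I$ of the distance $d$ in (R3). For $d_I\le s$, this is the Lipschitz bound. Let $x_I$ be the centre of $I$, and let $ls$ be its distance from the boundary. Integrating over $x_2,x_3$ in the opposite half-space gives
$$
\beta_I\le Ce^{-\varkappa'|x_I|}\Bigl(s^{19/2}+s^{5/2}(1+|x_I|/s)^{-7}+s^4(1+l)^{-11/2}\Bigr).
$$
By exponential decay, this bound also covers $s=1$.

The square roots of the first two terms are summable over all cubes. Since $\min\{1,t\}\le t^{1/2}$, these terms contribute at most $C\tau^{-1/2}$ to $\sum_I\min\{1,\beta_I/\tau\}$.

For the third term, fix $l$ and a unit square of the boundary. There are $s^{-2}$ corresponding cubes of side $s$, and for $\gamma>0$,
$$
\sum_{s=1,\frac12,\frac14,\dots}s^{-2}\min\{1,\gamma s^4/\tau\}\le C(\gamma/\tau)^{1/2}.
$$
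The resulting factors $\gamma^{1/2}$ are summable over $l$ and over the squares. Hence the matricization $M$ satisfies $\mathsf n(M/\tau)\le C\tau^{-1/2}$, uniformly over all half-spaces.

It remains to construct an ordered basis. Given $\epsilon>0$, divide $\mathbb R^3$ by finitely many parallel planes into slabs, such that restricting $x_1$ to any one slab leaves a part of $\Psi$ of norm at most $\epsilon$. In each slab, choose finitely many orthonormal orbitals. Take enough of them that the projection $P_K$ onto their total span satisfies $\|((I-P_K)\otimes I\otimes I)\Psi\|_{L^2}\le\epsilon$. Order them slab by slab and complete them to a basis.

For every $k$, the two nontrivial blocks are within $C\epsilon$, in Hilbert–Schmidt norm, of those for a half-space or for the whole space. By Lemma 2.2, their singular values are also bounded by the summable sequence $Cj^{-4/3}$. For $\epsilon$ small enough depending on $\tau$, we thus obtain $r_\tau(\Psi,\varphi)\le C\tau^{-1/2}$. ∎

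## 8. Conclusions

The exact rank-three representation is special to two electrons. For every Coulomb bound state with three or more electrons, MPS ranks must grow at least algebraically in the inverse error, whichever orthonormal orbitals are used. In particular, exponential singular value decay cannot hold uniformly as the basis approaches completeness. For three-electron atoms with $\nu=1$, orbitals arranged in spatial slabs already attain the optimal effective rank up to a constant.

Several questions remain. The constants depend on the eigenfunction and are not explicit. We have verified $\nu=1$ only for ground states of highly charged ions, and the exponent $8+\nu$ for higher orders of vanishing is probably not optimal. Finally, the matching upper bound concerns the effective rank for $N=3$. It does not establish optimality of the error exponents in Corollary 3.2.
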